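# Order-Optimal Markovization via Monotone Rounding in Noisy Holonomy-Cover Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In a holonomy-cover decision process, each visible transition permutes a hidden layer. Zhang, Chen, Imani and Lan showed that $k$ memory symbols restore the Markov property when the permutations are fixed and the initial class is known, where $k$ is the largest number of stable classes at an observation. We extend this to unobserved random permutations and arbitrary initial beliefs, where exact finite memory is generally impossible. For a fixed number of layers and discount $\gamma\ge1/2$, the worst-case size of an $\varepsilon$-accurate Markov memory is

$$\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac1{\varepsilon\sqrt{1-\gamma}}\Big\}^{k-1}\Big).$$

For controllers that are $\varepsilon$-optimal after every history, it is $\Theta(\varepsilon^{-2(k-1)})$ at every discount. The upper bounds need no mixing assumption. The lower bounds cover all randomized memories. We also show that no bound in terms of accuracy and layer count exists for deterministic controller memories, or for general stochastic transports.

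## 1 Introduction

A partially observed control problem can be handed to a finite-MDP method once its history has been compressed into a finite, recursively updated state. When the compression is approximate, each update introduces a new error. The required memory therefore depends on how these errors accumulate under a policy that can react to them.

We study this question in the holonomy-cover decision processes (HCDPs) of Zhang et al. (2026). Their visible dynamics are Markov, and each visible edge applies a fixed permutation to one of $n$ hidden layers. Their main theorem shows that the observation and the stable class form an exact Markov state, and tracking a known class takes exactly $k$ symbols. For an unknown class they use a posterior, and they list stochastic transports as an extension outside their results. We allow any prior and let each edge apply a random permutation whose outcome is hidden.

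Existing approximation guarantees typically pay for the horizon or assume additional structure. Bounds for belief grids and approximate information states deteriorate as the discount approaches one (Lovejoy 1991; Subramanian et al. 2022), and finite windows rely on filter stability (Kara and Yüksel 2022). Undiscounted values can be approximated under ergodic, Doeblin, revealing or posterior-deterministic conditions (Chatterjee et al. 2024, 2026; Asadi et al. 2026; Fijalkow et al. 2026). Random permutations need not satisfy any of these. In general POMDPs, near-optimal finite memory exists for the average reward (Chatterjee et al. 2022), but approximating the value is undecidable (Madani et al. 2003). On the converse side, Kutay et al. (2026) bound the loss of a finite controller by treating its memory at each time as an arbitrary summary of the history, and Li et al. (2026) characterize the memory needed for exact imitation. Appendix A compares the guarantees.

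Our upper bound rounds all coordinates of the class density with one shared random offset. This preserves their order, and hence their expected Gini mean difference. A transport can move the density off the grid only by decreasing that quantity (Lemma 4.2). The total rounding variance over an infinite run is therefore bounded (Theorem 4.3). For the converse, we show that every finite memory accumulates error while following a heavy-tailed random walk (Theorem 5.2), and we realize the walk by nested shuffles (Lemma 5.3). The two bounds match (Theorem 3.4).

The contributions are as follows.

- We construct a finite Markov state for every noisy HCDP and every prior, with an error bound uniform over time and policies. The exact Markovization of Zhang et al. is its noiseless, known-class case.
- We determine the worst-case memory for Markovization and for control after every history, up to factors depending only on $n$.
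- We show that the bound fails without randomized memory or without doubly stochastic transports.

## 2 Preliminaries

This section fixes the hidden dynamics, the admissible memories and two accuracy requirements.

Let $\mathcal O$ and $\mathcal A$ be finite, and let $P_O(o'\mid o,a)$ be a transition kernel. An *edge* is a triple $e=(o,a,o')$ of positive probability. Each edge carries a stochastic $n\times n$ matrix $T_e$, its *transport*. The latent state in $\mathcal O\times[n]$ starts from a law $\rho_0$ and moves by

$$P\big((o',i')\mid(o,i),a\big)=P_O(o'\mid o,a)\,T_{(o,a,o')}(i,i').$$

Mean rewards satisfy $R(o,i,a)\in[0,1]$. As in Zhang et al., rewards are not observed within an episode. Returns are normalized as $(1-\gamma)\mathbb E\sum_t\gamma^tR(o_t,i_t,a_t)$.

A *history* $H_t=e_1\cdots e_t$ is a path from an initial observation $o_0$ of positive probability. Put

$$b_t=\rho_0(\cdot\mid o_0)\,T_{e_1}\cdots T_{e_t},\qquad r(H_t,a)=\sum_i b_t(i)R(o_t,i,a).$$

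Neither $P_O$ nor the agent's choices depend on the layer. Hence $b_t$ is the law of $i_t$ given the history and the agent's private randomness. Let $V^\star(H_t)$ be the optimal return after $H_t$.

A *memory* consists of a finite alphabet $\mathcal M$, an initial kernel $\iota(m\mid o)$ and a time-independent update kernel $U(m'\mid m,e)$. Its *size* is $|\mathcal M|$. Together with a reward table $\widehat R(o,m,a)$, it defines a finite MDP on $\mathcal O\times\mathcal M$ with kernel $P_O(o'\mid o,a)U(m'\mid m,e)$. Policies may depend on all observations, actions and memory symbols seen so far.

**Definition 2.1 (Approximate Markovization).** A memory and a table form an *$\varepsilon$-Markovization* if every policy satisfies

$$(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\big|\widehat R(o_t,m_t,a_t)-r(H_t,a_t)\big|\le\varepsilon .$$

The finite MDP then preserves the value of every policy to within $\varepsilon$. Its optimal policy loses at most $2\varepsilon$ in the original process.

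**Definition 2.2 (Optimality after every history).** A *controller* is a memory with an action rule $\pi(a\mid o,m)$. It is *$\varepsilon$-optimal after every history* if, for every $H$, running the memory along $H$ and then letting the controller act gives expected return at least $V^\star(H)-\varepsilon$.

For deterministic memory, a known class and $\varepsilon=0$, this is the kind of optimality required in the finite-memory lower bound of Zhang et al.

## 3 Noisy holonomy-cover decision processes

This section defines the model and states the main result. Lemma 3.3 reduces the posterior to a density on stable classes, and Theorem 3.4 gives the memory needed to follow it.

**Definition 3.1 (Noisy HCDP).** A process as in Section 2 is a *noisy HCDP* if every $T_e$ is doubly stochastic.

By Birkhoff's theorem, this means exactly that each edge applies an unobserved random permutation. The original HCDPs are those with permutation matrices.

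**Definition 3.2 (Stable classes).** A family $(\Pi_o)_{o\in\mathcal O}$ of partitions of $[n]$ is *compatible* if:

- each $R(o,\cdot,a)$ is constant on the blocks of $\Pi_o$;
- for each edge $e=(o,a,o')$, the function $T_eg$ is constant on the blocks of $\Pi_o$ whenever $g$ is constant on the blocks of $\Pi_{o'}$.

The *stable classes* $\mathcal C_o$ are the blocks of the coarsest compatible family.

That family exists. The discrete family is compatible, and joining two families intersects their spaces of block-constant functions, which preserves both conditions. This is observation-wise stochastic bisimulation (Givan et al. 2003). For permutation matrices it is the stable quotient of Zhang et al.

Write $\bar R(o,c,a)$ for the reward of class $c$, and put $\mu_o(c)=|c|/n$. Let $\langle\cdot,\cdot\rangle_o$ and $\|\cdot\|_o$ denote the inner product and norm of $L^2(\mu_o)$. The *class density* is

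$$f_t(c)=\frac{1}{\mu_{o_t}(c)}\sum_{i\in c}b_t(i)\in[0,n].$$

**Lemma 3.3 (Class densities evolve by averaging).** For each edge $e=(o,a,o')$ there is a stochastic matrix $Q_e$, indexed by $\mathcal C_{o'}\times\mathcal C_o$, such that $\mu_{o'}Q_e=\mu_o$ and $\|Q_eg\|_{o'}\le\|g\|_o$ for all $g$. Moreover,

$$f_{t+1}=Q_{e_{t+1}}f_t,\qquad r(H_t,a)=\langle f_t,\bar R(o_t,\cdot,a)\rangle_{o_t}.$$

Consider all noisy HCDPs with $n$ layers, discount $\gamma$, and at most $k$ stable classes at each observation. Let $M_{\rm Markov}$ be the least size that suffices for an $\varepsilon$-Markovization of each of them. Let $M_{\rm control}$ be the corresponding size for controllers that are $\varepsilon$-optimal after every history. Set

$$L=\min\Big\{\frac1{\varepsilon^2},\ \frac1{\varepsilon\sqrt{1-\gamma}}\Big\}.$$

**Theorem 3.4 (Order-optimal Markovization).** Let $2\le k\le n$. There are $c_n,\varepsilon_n>0$, depending only on $n$, such that the following hold for $0<\varepsilon<\varepsilon_n$.

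(a) For every $\gamma\in[1/2,1)$,
$$c_nL^{k-1}\le M_{\rm Markov}\le k\,(10n^2L)^{k-1}.$$

(b) For every $\gamma\in(0,1)$,
$$c_n\varepsilon^{-2(k-1)}\le M_{\rm control}\le k\,(10n^2/\varepsilon^2)^{k-1}.$$

The upper bounds hold for all $\varepsilon,\gamma\in(0,1)$ and all priors. The lower bounds hold even when the initial layer is known.

Thus the class count, which is the memory size without noise, determines the exponent under noise. An $\varepsilon$-net of the class simplex has order $\varepsilon^{-(k-1)}$ points. Over long horizons, recursive updating requires the square of that number. No bound involves $|\mathcal O|$, $|\mathcal A|$ or a smallest transition probability.

## 4 Tracking class densities by monotone rounding

This section constructs the memory. Lemma 4.2 charges each rounding error to a potential, and Theorem 4.3 turns this into a bound for the whole run. Corollary 4.4 recovers the noiseless theorem, and Corollary 4.5 treats undiscounted objectives.

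**Definition 4.1 (Rounded tracker).** Fix an integer $K\ge1$ and put $\delta=n/K$. For a function $g$ on classes, let

$$\operatorname{Rnd}(g)(c)=\delta\,\lfloor g(c)/\delta+\zeta\rfloor .$$

Here $\zeta$ is uniform on $[0,1)$. It is drawn afresh at each call and is **the same for all classes**. Define

$$q_0=\operatorname{Rnd}(f_0),\qquad q_{t+1}=\operatorname{Rnd}(Q_{e_{t+1}}q_t).$$

The memory stores only $m_t=(q_t-\min q_t)/\delta$. The table $\widehat R(o,m,a)$ is the projection onto $[0,1]$ of

$$\big\langle\,1+\delta m-\langle\delta m,1\rangle_o,\ \bar R(o,\cdot,a)\big\rangle_o .$$

The rounding is the sampling form of Freudenthal interpolation, which Lovejoy (1991) applied to cumulative belief coordinates. Dithered rounding also appears in distributed averaging (Aysal et al. 2008). We use density coordinates because the rounding then preserves, in expectation, the *Gini mean difference*

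$$G_o(g)=\sum_{c,c'}\mu_o(c)\mu_o(c')\,|g(c)-g(c')|.$$

That averaging cannot increase $G$ is classical (Marshall et al. 2011). We need the following quantitative form.

**Lemma 4.2 (Leaving the grid costs potential).** Let $e=(o,a,o')$, let $q$ take values in $\delta\mathbb Z$, and put $g=Q_eq$. Then

$$\sum_{c}\mu_{o'}(c)\operatorname{dist}\big(g(c),\delta\mathbb Z\big)\le n\big(G_o(q)-G_{o'}(g)\big).$$

Put $\mathrm{err}_t=\max_a|\widehat R(o_t,m_t,a)-r(H_t,a)|$.

**Theorem 4.3 (Uniform tracking).** The rounded tracker is a memory of size at most $k(K+1)^{k-1}$. Under every policy,

$$\mathbb E\sup_{t\ge0}\mathrm{err}_t\le\frac{3n}{2\sqrt K},\qquad \mathbb E\,\mathrm{err}_t\le\frac{n\sqrt{t+1}}{4K}.$$

Both bounds also hold when an initial history is prescribed and the policy takes over afterwards.

The supremum is inside the expectation. A policy therefore cannot defeat the tracker by waiting for a large error.

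**Corollary 4.4 (Noiseless case).** Suppose the transports are permutations, the initial class is known, and $n!$ divides $K$. Then the tracker is deterministic, has zero error, and visits at most $|\mathcal C_o|$ symbols at observation $o$.

This is the exact $k$-symbol Markovization of Zhang et al.

**Corollary 4.5 (Undiscounted values).** For a noisy HCDP with rational data, the optimal long-run average reward can be approximated within $\varepsilon$ in time polynomial in the input size and $(n/\varepsilon)^k$. The same holds for the supremum, over all words, of the acceptance probability of a probabilistic automaton with doubly stochastic matrices.

These automata are the probabilistic reversible automata of Golovkins and Kravtsev (2002). For general stochastic matrices, both approximation problems are undecidable (Madani et al. 2003).

## 5 Accumulated-error memory barrier

This section shows that the construction has the right size. Theorem 5.2 bounds the accuracy of any finite machine following a random walk, and Lemma 5.3 transfers the bound to doubly stochastic transports. Propositions 5.4 and 5.5 show that two hypotheses of the upper bound cannot be dropped.

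**Definition 5.1 (Test walk).** Fix $d\ge1$ and a $C^\infty$ probability density on $\mathbb R^d$ supported in $[0,1]^d$. For $h>0$ and $p\in(0,1)$, take the following independent variables:

- $X_0$, uniform on $[0,1]^d$;
- $W_t$ with the fixed density and $\lambda_t$ uniform on $(0,1)$, for $t\ge1$;
- $\tau$, with $\mathbb P(\tau=t)=p(1-p)^t$ for $t\ge0$.

Put $\Delta_t=h\lambda_t^{-2/3}W_t$ and $X_t=X_0+\Delta_1+\dots+\Delta_t$. An *$M$-state machine* draws $m_0$ from a kernel depending on $X_0$. It then draws $m_t$ from one fixed kernel depending on $(m_{t-1},\Delta_t)$.

**Theorem 5.2 (Random-walk barrier).** There is $c_0=c_0(d)>0$ with the following property. If $Mh^d\le1/2$, then every $M$-state machine and every map $\hat x$ from its states to $\mathbb R^d$ satisfy

$$\mathbb P\big(|X_\tau-\hat x(m_\tau)|_\infty>c_0h/\sqrt p\,\big)\ge c_0 .$$

Unbiased rounding to a grid of spacing $h$ accumulates error of order $h/\sqrt p$ in $1/p$ steps. The theorem says that no other use of that many states improves the order. A one-dimensional precedent is the theorem of Aldous and Shepp (1987) that an $M$-phase clock has squared coefficient of variation at least $1/M$.

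To embed the walk, put $d=k-1$. Let $B_j=\{1,\dots,j+1\}$ for $0\le j<d$, and let $B_d=[n]$. Let $\Sigma_j$ be the transition matrix of a uniform shuffle of $B_j$ that fixes all other layers. For $s\in[0,\infty)^d$ and $j\in[d]$, define

$$T(s)=\prod_{l=1}^d\big(e^{-s_l}I+(1-e^{-s_l})\Sigma_l\big),\qquad y_j(s)=\frac12+\frac{e^{-(s_j+\dots+s_d)}}{2n}.$$

Each $T(s)$ is doubly stochastic.

**Lemma 5.3 (Nested shuffles).**

(i) There are functions $R_1,\dots,R_d:[n]\to[0,1]$ such that
$$\big(T(s^0)\cdots T(s^t)R_j\big)(1)=y_j(s^0+\dots+s^t).$$
A process whose transports have the form $T(s)$, and whose reward vectors are constants or among the $R_j$, has at most $k$ stable classes at each observation.

(ii) There is $c_1=c_1(n)\in(0,1)$ such that, whenever $0<h\le p<1$, there are finitely supported laws $\nu_0,\nu$ on $[0,\infty)^d$ with the following property. Let $\widetilde X$ be the walk with initial law $\nu_0$ and step law $\nu$. Every machine with at most $h^{-d}/2$ states that reads this walk, and every map $\hat y$ from its states to $\mathbb R^d$, satisfy
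$$\mathbb P\big(|y(\widetilde X_\tau)-\hat y(m_\tau)|_\infty\ge c_1h/\sqrt p\,\big)\ge c_1 .$$

**Proposition 5.4 (Randomized memory is necessary).** For every $M$ there is a noisy HCDP with two layers and $\gamma=1/2$ in which no controller with deterministic memory of size $M$ is $0.04$-optimal after every history. This process has no finite $0$-Markovization.

**Proposition 5.5 (Double stochasticity cannot be dropped).** For every $M$ there is a process as in Section 2, with one observation and four layers, in which every controller of size $M$ loses at least $0.3$ from the initial law. In particular, it has no $0.1$-Markovization of size $M$.

The last example adapts the amplification gadget of Gimbert and Oualhadj (2010). Its analysis uses the standard multiplicative perturbation argument for Markov chains (see Solan 2003).

## 6 Conclusion

Stable classes continue to govern memory when transports are random and the initial class is unknown. With at most $k$ classes per observation, order $\varepsilon^{-2(k-1)}$ symbols suffice for all horizons and are necessary in the worst case. For Markovization, the dependence on the discount is also sharp.

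The results are worst-case bounds for a known model, and the factors depending on $n$ are not optimized. For controllers that need only be near-optimal from the initial law, our upper bound applies, but we do not determine the best exponent.

## Appendix A Positioning relative to prior work

| Approach | Main requirement | Uniform in the horizon | Converse |
|---|---|---|---|
| Stable quotient (Zhang et al. 2026) | fixed permutations, known class | yes, exact | $k$ symbols, deterministic memory |
| Belief grids, approximate information states | general POMDP | no | not addressed |
| Finite windows | filter stability | depends on the stability rate | not addressed |
| Decision witnesses (Kutay et al. 2026) | general POMDP | no | from compression at individual times |
| This paper | random permutations, any prior | yes | matching order, randomized recursive memory |

## Appendix B Proofs

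The main theorem is proved in B.8, after the results it uses.

### B.1 Proof of Lemma 3.3

By compatibility, $\sum_{i'\in c'}T_e(i,i')$ has a common value $\bar T_e(c,c')$ for all $i\in c$. Class masses therefore evolve by the stochastic matrix $\bar T_e$. Since $T_e$ preserves the uniform law, $\mu_o\bar T_e=\mu_{o'}$. Put

$$Q_e(c',c)=\mu_o(c)\bar T_e(c,c')/\mu_{o'}(c').$$

Its rows sum to one, $\mu_{o'}Q_e=\mu_o$, and $f_{t+1}=Q_{e_{t+1}}f_t$. Jensen's inequality gives $\|Q_eg\|_{o'}^2\le\mu_{o'}Q_e(g^2)=\|g\|_o^2$. The reward identity holds because rewards are constant on classes. ∎

### B.2 Proof of Lemma 4.2

Let $(I,J)$ and $(I',J')$ be independent pairs with $\mathbb P(I=i,J=j)=\mu_{o'}(j)Q_e(j,i)$. Then $I$ has law $\mu_o$, so $G_o(q)=\mathbb E|q(I)-q(I')|$. Also $\mathbb E[q(I)\mid J=j]=g(j)$.

Condition on $J=j$ and $J'=j'$. If $j\ne j'$, Jensen's inequality bounds the conditional mean of $|q(I)-q(I')|$ below by $|g(j)-g(j')|$. If $j=j'$, averaging over $I'$ alone bounds it below by

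$$\mathbb E\big[\,|q(I)-g(j)|\ \big|\ J=j\big]\ge\operatorname{dist}(g(j),\delta\mathbb Z).$$

Summing over $j$ and $j'$ gives

$$G_o(q)\ge G_{o'}(g)+\sum_j\mu_{o'}(j)^2\operatorname{dist}(g(j),\delta\mathbb Z).$$

The claim follows from $\mu_{o'}(j)\ge1/n$. ∎

### B.3 Proof of Theorem 4.3

**Size.** Averaging and rounding both preserve the range $[0,n]$. So $m_t$ has entries in $\{0,\dots,K\}$, at least one of which is zero. At each observation there are at most $k(K+1)^{k-1}$ such vectors, and symbols can be reused across observations.

Both operations commute with adding a constant in $\delta\mathbb Z$. Hence $m_{t+1}$ is a function of $m_t$, the edge and the fresh offset, as a memory requires.

**Readout.** We have $\langle f_t,1\rangle=1$, and $\delta m_t$ differs from $q_t$ by a constant. Before projection onto $[0,1]$, the reward error is therefore the $\mu_{o_t}$-covariance of $q_t-f_t$ and $\bar R(o_t,\cdot,a)$. A $[0,1]$-valued function has standard deviation at most $1/2$, so

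$$\mathrm{err}_t\le\tfrac12\|q_t-f_t\|_{o_t}.\tag{1}$$

**Rounding.** Let $u$ be the fractional part of $g(c)/\delta$. Then $\operatorname{Rnd}(g)(c)$ has mean $g(c)$ and variance

$$\delta^2u(1-u)\le\min\big\{\delta^2/4,\ \delta\operatorname{dist}(g(c),\delta\mathbb Z)\big\}.\tag{2}$$

Because the offset is shared, $g(c)\ge g(c')$ implies $\operatorname{Rnd}(g)(c)\ge\operatorname{Rnd}(g)(c')$. Together with unbiasedness, this gives

$$\mathbb E\,G_o(\operatorname{Rnd}(g))=G_o(g).\tag{3}$$

**A supermartingale.** Put

$$S_t=\|q_t-f_t\|_{o_t}^2+n\delta\,G_{o_t}(q_t).$$

Condition on the past and on the next edge $e=(o,a,o')$, and write $g=Q_eq_t$. The next offset is independent of this information, whether the edge was prescribed or generated by a policy. Unbiasedness, Lemma 3.3, (2) and Lemma 4.2 give

$$\begin{aligned}\mathbb E\|q_{t+1}-f_{t+1}\|_{o'}^2&=\|Q_e(q_t-f_t)\|_{o'}^2+\mathbb E\|q_{t+1}-g\|_{o'}^2\\&\le\|q_t-f_t\|_o^2+n\delta\big(G_o(q_t)-G_{o'}(g)\big).\end{aligned}\tag{4}$$

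By (3), $(S_t)$ is a nonnegative supermartingale.

Since $f_0$ is nonnegative with mean one, $G_{o_0}(f_0)\le2$. Thus

$$\mathbb ES_0\le\frac{\delta^2}4+2n\delta\le\frac{9n^2}{4K}.$$

Put $\beta=3n/(4\sqrt K)$. The maximal inequality for nonnegative supermartingales and (1) give $\mathbb P(\sup_t\mathrm{err}_t>x)\le\min\{1,\beta^2/x^2\}$. Integrating over $x>0$ gives $2\beta$, which is the first bound.

For the second bound, estimate the variance term in the first line of (4) by $\delta^2/4$. Then $\mathbb E\|q_t-f_t\|_{o_t}^2\le(t+1)\delta^2/4$, and (1) applies. ∎

### B.4 Proof of Corollary 4.4

For permutation transports, each $\bar T_e$ maps a class to a single class. A known class therefore stays known, and $f_t=(n/|c_t|)\mathbf 1_{\{c_t\}}$. Since $K/|c_t|$ is an integer, $f_t$ lies on the grid. By induction, $q_t=f_t$. So $m_t$ is a function of $(o_t,c_t)$, and (1) gives zero error. ∎

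### B.5 Proof of Corollary 4.5

Take $K=\lceil9n^2/\varepsilon^2\rceil$. The stable classes can be computed by partition refinement. Each rounding has at most $k+1$ outcomes, whose probabilities are the lengths of intervals with rational endpoints. The finite MDP can therefore be built in the stated time.

Its policies are exactly the policies of the original process, with the memory serving as private randomness. By Theorem 4.3, the expected rewards in the two models differ by at most $\varepsilon/2$ at every time. The same bound holds for the lower limits of their Cesàro averages, and hence for the optimal values.

For an automaton, use one observation, take the letters as actions, and let the reward indicate the accepting states. Then $r(H_t,a)$ is the acceptance probability of the word $H_t$. Its supremum over words equals its supremum in expectation over policies and bounded stopping times. By the first bound of Theorem 4.3, this is within $\varepsilon/2$ of the optimal stopping value of the finite MDP.

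Both finite-MDP values are computable by linear programming (Puterman 1994). ∎

### B.6 Proof of Theorem 5.2

Put $\sigma=h/\sqrt p$. Constants $C$ depend only on $d$ and the fixed density.

Work in $L^2(\mathbb R^d,\mathfrak m)$, where $d\mathfrak m=\sigma^{-d}du$. Let $F_x$ be the indicator of the cube of side $\sigma$ centered at $x$. It has norm one. Let $\mathcal V$ be the convex set of functions $\mathbb EF_\Xi$, where $\Xi$ ranges over random vectors in $\mathbb R^d$.

Let $(X,m)$ have the law of $(X_\tau,m_\tau)$, and discard states of probability zero. Define

$$v_m=\mathbb E[F_X\mid m]\in\mathcal V,\qquad D=\mathbb E\|F_X-v_m\|^2=1-\mathbb E\|v_m\|^2 .$$

We first show that $D$ is bounded below by a positive constant.

**Step 1: the loss in one update.** Form $(X',m')$ as follows. With probability $p$, restart with an independent copy of $(X_0,m_0)$. Otherwise draw an independent step $\Delta$, put $X'=X+\Delta$, and update $m$ to $m'$. Since $\tau$ is geometric, $(X',m')$ has the same law as $(X,m)$.

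Let $z=F_{X'}$ on a restart, and let $z=v_m(\cdot-\Delta)$ otherwise. In the second case, $(\Delta,m')$ is conditionally independent of $X$ given $m$. Hence

$$\mathbb E[z\mid m']=\mathbb E[F_{X'}\mid m']=v_{m'}.\tag{5}$$

Translations preserve the norm, so

$$\mathbb E\|z-v_{m'}\|^2=p+(1-p)(1-D)-(1-D)=pD.\tag{6}$$

**Step 2: a location for each state.** Let $w(s)=\max\{2s-1,0\}^3$, which is $C^2$. For $v\in\mathcal V$, define

$$Z(v)=\int w(v)\,d\mathfrak m,\qquad Y(v)=\frac1{Z(v)}\int u\,w(v(u))\,d\mathfrak m(u)\quad\text{when }Z(v)>0 .$$

Translating $v$ leaves $Z$ unchanged and translates $Y$. Also $Z(F_x)=1$ and $Y(F_x)=x$.

We have $v(u)=\mathbb P(|\Xi-u|_\infty\le\sigma/2)$, and two events of probability above $1/2$ intersect. Therefore

$$\{v>1/2\}\text{ has }\ell_\infty\text{-diameter at most }\sigma\text{ and }\mathfrak m\text{-measure at most }1.\tag{7}$$

On $[0,1]$ we have $s-w(s)\le12s(1-s)$. This is immediate for $s\le1/2$, and for $s\ge1/2$ it follows from $1-w(s)\le6(1-s)$. Since $\int v\,d\mathfrak m=1$, integration gives $1-Z(v)\le12(1-\|v\|^2)$. By Markov's inequality,

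$$\mathbb P\big(Z(v_m)<1/2\big)\le24D.\tag{8}$$

**Step 3: a test function for these locations.** Let $\mathcal N$ be the union of the cubes $Y(v_m)+[0,h]^d$ over states with $Z(v_m)\ge1/2$. Its Lebesgue measure is at most $Mh^d\le1/2$. With $W_0$ a further independent copy of $W_1$, put

$$\psi_t(x)=\mathbb P(x+hW_0+\Delta_1+\dots+\Delta_t\in\mathcal N),\qquad \varphi=p\sum_{t\ge0}(1-p)^t\psi_t .$$

Then $0\le\varphi\le1$, and $\psi_0(Y(v_m))=1$ whenever $Z(v_m)\ge1/2$. Moreover,

$$\varphi(x)-(1-p)\mathbb E\varphi(x+\Delta)=p\psi_0(x),\qquad \mathbb E\varphi(X_0)\le\int\varphi(x)\,dx\le\tfrac12.\tag{9}$$

To bound derivatives, put $\lambda_0=1$ and $\lambda_*=\min_{0\le s\le t}\lambda_s$. Condition on all the $\lambda_s$, and on all the $W_s$ except the one at the minimizing index. What remains of $\psi_t$ is an indicator convolved with a smooth density at scale $h\lambda_*^{-2/3}$. Its Hessian is at most $Ch^{-2}\lambda_*^{4/3}$. By Jensen's inequality,

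$$\mathbb E\lambda_*^{4/3}\le(\mathbb E\lambda_*^2)^{2/3}=\Big(\frac2{(t+1)(t+2)}\Big)^{2/3}.$$

This is summable in $t$, which is the purpose of the heavy tail. Consequently,

$$\|\nabla^2\varphi\|_\infty\le Cp/h^2=C/\sigma^2,\qquad\|\nabla\varphi\|_\infty\le C/\sigma.\tag{10}$$

The gradient bound follows from the Hessian bound and $0\le\varphi\le1$, by Taylor expansion over a distance $\sigma$.

**Step 4: a second-order estimate.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1/3]$ and equals one on $[1/2,\infty)$. Put

$$\Phi(v)=\chi(Z(v))\,\varphi(Y(v)).$$

Products with $\chi(Z(v))$ are read as zero when $Z(v)=0$. We claim that each $v\in\mathcal V$ has a bounded linear functional $\ell_v$ such that

$$|\Phi(v+\xi)-\Phi(v)-\ell_v(\xi)|\le C\|\xi\|^2\qquad\text{whenever }v+\xi\in\mathcal V.\tag{11}$$

Let $v^s=v+s\xi\in\mathcal V$ for $s\in[0,1]$. All functions $w(v^s)$ vanish outside the bounded set $\{v>1/2\}\cup\{v+\xi>1/2\}$. We may therefore differentiate twice in $s$ under the integrals.

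Fix $s_0$. If $Z(v^{s_0})\le1/4$, then $\Phi(v^s)$ vanishes near $s_0$. Otherwise choose $u_0\in\{v^{s_0}>1/2\}$ and write

$$Z_s=Z(v^s),\qquad I_s=\int\frac{u-u_0}{\sigma}\,w(v^s(u))\,d\mathfrak m(u).$$

Near $s_0$ we have $\Phi(v^s)=\chi(Z_s)\varphi(u_0+\sigma I_s/Z_s)$. By (7) and Cauchy–Schwarz, the $j$th derivatives of $Z_s$ and $I_s$ at $s_0$ are at most $C\|\xi\|^j$ for $j=1,2$. Also $Z_{s_0}\le1$ and $|I_{s_0}|_\infty\le1$.

By (10), the map $(Z,I)\mapsto\chi(Z)\varphi(u_0+\sigma I/Z)$ has first and second derivatives at most $C$ on $\{1/4\le Z\le1,\ |I|_\infty\le1\}$. Thus $s\mapsto\Phi(v^s)$ is $C^2$, with second derivative at most $C\|\xi\|^2$ in absolute value. Its derivative at zero is the integral of $\xi$ against a bounded function of bounded support that depends only on $v$. This proves (11).

**Step 5: comparison.** Apply (11) with $v=v_{m'}$ and $\xi=z-v_{m'}$. The linear term has mean zero by (5). So (6) gives

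$$\mathbb E\Phi(v_{m'})-\mathbb E\Phi(z)\le CpD .$$

On the other hand, the translation properties in Step 2 give

$$\mathbb E\Phi(z)=p\,\mathbb E\varphi(X_0)+(1-p)\,\mathbb E\big[\chi(Z(v_m))\,\varphi(Y(v_m)+\Delta)\big].$$

The states $m$ and $m'$ have the same law. Using (9) and then (8),

$$\begin{aligned}\mathbb E\Phi(v_{m'})-\mathbb E\Phi(z)&=p\,\mathbb E\big[\chi(Z(v_m))\psi_0(Y(v_m))\big]-p\,\mathbb E\varphi(X_0)\\&\ge p\,(1/2-24D).\end{aligned}$$

Hence $D\ge D_0:=1/(2C+48)$.

Finally, conditional expectation minimizes squared error, and $\|F_x-F_{x'}\|^2\le2\min\{1,d|x-x'|_\infty/\sigma\}$. Thus

$$D_0\le\mathbb E\|F_X-F_{\hat x(m)}\|^2\le2dc_0+2\,\mathbb P\big(|X-\hat x(m)|_\infty>c_0\sigma\big).$$

Take $c_0=D_0/(2d+2)$. ∎

### B.7 Proof of Lemma 5.3

(i) Define

$$g_j=\mathbf 1_{B_{j-1}}-\frac{|B_{j-1}|}{|B_j\setminus B_{j-1}|}\mathbf 1_{B_j\setminus B_{j-1}},\qquad R_j=\frac12+\frac{g_j}{2n}\in[0,1].$$

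For $l<j$, the function $g_j$ is constant on $B_l$, so $\Sigma_lg_j=g_j$. For $l\ge j$, it is supported in $B_l$ and sums to zero, so $\Sigma_lg_j=0$. Thus $T(s)g_j=e^{-(s_j+\dots+s_d)}g_j$. Since $g_j(1)=1$, the identity follows.

The $k$ sets $B_0,B_1\setminus B_0,\dots,B_d\setminus B_{d-1}$ partition $[n]$. Each $R_j$ is constant on these sets, and each $\Sigma_l$ preserves the space of such functions. Using this partition at every observation gives a compatible family, so there are at most $k$ stable classes.

(ii) Put $\sigma=h/\sqrt p$. Obtain $\widetilde X$ by applying $x\mapsto\min\{N,\lfloor Nx\rfloor/N\}$ to each coordinate of $X_0$ and of every step. This defines $\nu_0$ and $\nu$. As $N\to\infty$, $\widetilde X_\tau\to X_\tau$ almost surely. Fix $N$ such that

$$\mathbb P(|\widetilde X_\tau-X_\tau|_\infty>c_0\sigma/2)\le c_0/4 .$$

Since $\mathbb E\lambda_1^{-2/3}=3$, we have $\mathbb E|\widetilde X_\tau|_\infty\le1+3h/p\le4$. With $\Lambda=16/c_0$, the point $\widetilde X_\tau$ therefore lies in $[0,\Lambda]^d$ except with probability at most $c_0/4$. On this box, inverting the formula for $y$ gives

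$$|s-s'|_\infty\le4ne^{d\Lambda}|y(s)-y(s')|_\infty .$$

A machine reading the rounded walk is also a machine reading the original walk. Let $\hat x(m)$ minimize $|y(x)-\hat y(m)|_\infty$ over the box. By Theorem 5.2, with probability at least $c_0/2$ the point $\widetilde X_\tau$ is in the box and at distance more than $c_0\sigma/2$ from $\hat x(m_\tau)$. On that event,

$$\frac{c_0\sigma}2\le4ne^{d\Lambda}\big|y(\widetilde X_\tau)-y(\hat x(m_\tau))\big|_\infty\le8ne^{d\Lambda}\big|y(\widetilde X_\tau)-\hat y(m_\tau)\big|_\infty .$$

Take $c_1$ to be the minimum of $c_0/(16ne^{d\Lambda})$ over $1\le d<n$. ∎

### B.8 Proof of Theorem 3.4

**Upper bound in (a).** Take $K=\lceil9n^2L\rceil$, so that $K+1\le10n^2L$. If $L=\varepsilon^{-2}$, the first bound of Theorem 4.3 suffices. Otherwise, the second bound and Jensen's inequality give

$$(1-\gamma)\sum_t\gamma^t\,\mathbb E\,\mathrm{err}_t\le\frac{n}{4K\sqrt{1-\gamma}}\le\varepsilon .$$

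**Upper bound in (b).** Take $K=\lceil9n^2/\varepsilon^2\rceil$. Let $\hat\pi$ be a stationary policy that is optimal from every state of the finite MDP. After any prescribed history, Theorem 4.3 shows that each continuation policy has expected returns in the two models differing by at most $\varepsilon/2$. Hence $\hat\pi$ loses at most $\varepsilon$ against any continuation policy.

**The common graph.** Both lower bounds use a start observation, a hub, and an observation $x_s$ for each $s$ in the supports of the laws in Lemma 5.3. The initial layer is $1$, and visible transitions do not depend on actions.

- The start leads to $x_s$ with $s\sim\nu_0$.
- A *move* from the hub leads to $x_s$ with $s\sim\nu$.
- Each $x_s$ leads to the hub with transport $T(s)$.

All other transports are $I=T(0)$, and unspecified rewards are zero. With the rewards below, Lemma 5.3(i) gives at most $k$ stable classes. At the hub after $t$ moves, the posterior mean of $R_j$ is $y_j(\widetilde X_t)$.

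**Lower bound in (a).** Put

$$C_1=12d/c_1^2,\qquad p_0=1-\gamma^2,\qquad p=\max\{p_0,C_1^2\varepsilon^2\},\qquad h=C_1\varepsilon\sqrt p .$$

For $\varepsilon<1/C_1$ we have $h\le p<1$. Choose $\alpha\in(0,1]$ such that $p=p_0/(p_0+(1-p_0)\alpha)$. The hub makes a move with probability $\alpha$. Otherwise it makes a two-step *idle* excursion through one further observation. The actions are $j\in[d]$, with reward $R_j$ at the hub.

Suppose an $\varepsilon$-Markovization has size at most $h^{-d}/2$. Let the policy choose independent uniform actions. The hub is visited at times $2l+2$ for $l\ge0$, with discount weights

$$(1-\gamma)\gamma^{2l+2}=\frac{\gamma^2}{1+\gamma}\,p_0(1-p_0)^l\ge\frac16\,p_0(1-p_0)^l .$$

So the discounted error is at least one sixth of the error at a hub visit selected by stopping independently with probability $p_0$ at each visit.

Each visit is now an independent trial with outcome stop, idle or move. The lengths of the possibly empty runs of idle trials are i.i.d. They are independent of the remaining outcomes and of the steps. The number $\tau$ of moves before stopping is geometric with parameter $p$.

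Record the memory at the end of each idle run. These records form a machine reading $\widetilde X$, because the random actions and the idle run can be absorbed into its kernels. The last record is the memory at the stopping time.

Apply Lemma 5.3(ii) with $\hat y_j(m)=\widehat R(\text{hub},m,j)$. The current action is uniform and independent of the past, so the discounted error is at least

$$\frac1{6d}\,c_1^2\,\frac h{\sqrt p}=2\varepsilon .$$

This is a contradiction. The size must therefore exceed $h^{-d}/2\ge\frac12(L/C_1^2)^d$.

**Lower bound in (b).** Put

$$\eta=80d\varepsilon/c_1,\qquad h=p=(3\eta/c_1)^2,$$

and take $\varepsilon$ small enough that $p<1$. Add an absorbing *query* observation $(j,\theta)$ for each $j\in[d]$ and $\theta\in\eta\mathbb Z\cap[0,1]$. The hub makes a move with probability $1/2$ and otherwise enters a uniformly chosen query. There are two actions. At query $(j,\theta)$, the first pays $R_j$ and the second pays $\theta$.

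Suppose a controller of size at most $h^{-d}/2$ is $\varepsilon$-optimal after every history. We use histories in which all prescribed actions are the first action.

Let $m$ be the memory at the hub. Say that $m$ answers *above* to $(j,\theta)$ if, after entering that query from $m$, the controller's expected normalized discounted frequency of the first action is at least $1/2$. Otherwise it answers *below*.

Fix a history ending at the hub, with posterior means $y_1,\dots,y_d$. A wrong answer about the position of $y_j$ relative to $\theta$ loses at least $|y_j-\theta|/2$. Over the randomness of the memory, therefore,

$$\mathbb P\big(m\text{ answers }(j,\theta)\text{ wrongly}\big)\le\frac{2\varepsilon}{|y_j-\theta|}\qquad(\theta\ne y_j).\tag{12}$$

We decode $y_j$ from the answers. For $u\in[0,1]$ and an integer $l\ge0$, the *level-$l$ tests of $u$* are the points $\theta\in2^l\eta\mathbb Z\cap[0,1]$ with

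$$2^l\eta\le|\theta-u|\le5\cdot2^l\eta .$$

There are at most ten at each level. Call $u$ *consistent* with $(m,j)$ if $m$ answers $(j,\theta)$ as it should when $y_j=u$, for every test $\theta$ of $u$. By (12), the true value $y_j$ is inconsistent with probability at most

$$\sum_{l\ge0}\frac{20\varepsilon}{2^l\eta}=\frac{40\varepsilon}\eta .$$

Any two consistent values $u<u'$ satisfy $u'-u<3\eta$. Otherwise, choose $l\ge0$ with $3\cdot2^l\eta\le u'-u<6\cdot2^l\eta$. The interval $[u+2^l\eta,\,u'-2^l\eta]$ contains a multiple of $2^l\eta$. This point is a test of both values, and they require opposite answers.

Let $\hat y_j(m)$ be any consistent value, or zero if there is none. After every such history,

$$\mathbb P\big(|\hat y(m)-y|_\infty\ge3\eta\big)\le40d\varepsilon/\eta=c_1/2 .$$

Average this over the histories generated by $\widetilde X$ up to time $\tau$. Since $3\eta=c_1h/\sqrt p$, the result contradicts Lemma 5.3(ii). The size must therefore exceed

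$$\tfrac12h^{-d}=\tfrac12\Big(\frac{c_1^2}{240\,d\,\varepsilon}\Big)^{2d}.$$

Since $d=k-1<n$, all constants can be chosen to depend only on $n$. ∎

### B.9 Proof of Proposition 5.4

Use one observation and two actions, and start in layer $1$. Every edge swaps the layers with probability $\eta\in(0,1/2)$. The first action pays $\mathbf 1\{i=1\}$ and the second pays $3/4$. At time $t$, the mean reward of the first action is

$$r_t=\tfrac12\big(1+(1-2\eta)^t\big).$$

This takes infinitely many values, so no finite table is exact.

Choose $\eta$ so that $r_M\ge0.95$. Along the history that repeats the first action, a deterministic memory of size $M$ enters a cycle by time $M$. It therefore has the same state at times $t\le M$ and $t'$, where $r_t\ge0.95$ and $r_{t'}\le0.55$.

The controller uses the same action law at both times. At one of them, its expected immediate loss is at least $0.1$. Actions do not affect the dynamics, so its normalized loss is at least $(1-\gamma)\cdot0.1=0.05$. ∎

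### B.10 Proof of Proposition 5.5

A layer consists of a side $s\in\{0,1\}$ and a status, live or dead. The reward is $s$. Initially the layer is live and its side is uniform. For $\eta\in[0,1)$, put $z_0=(1+\eta)/2$ and $z_1=(1-\eta)/2$. There are two actions.

- *Wait* preserves the side. A live layer stays live with probability $z_s$ and otherwise dies. A dead layer stays dead.
- *Switch* changes the side of a live layer and preserves the side of a dead layer. The new layer is live in both cases.

Fix $\eta>0$ so small that $\big((1+\eta)/(1-\eta)\big)^{4M}\le1.2$. Repeating $N$ waits followed by one switch gives long-run average reward $z_0^N/(z_0^N+z_1^N)$, which tends to one as $N\to\infty$. Choose $N$ large and then $\gamma$ close to one, so that the optimal discounted value is at least $0.9$.

A controller of size $M$ induces a Markov chain $P$ on the $4M$ pairs of layer and memory, with some initial law $\rho$. Its normalized discounted occupation measure is the stationary law of $\gamma P+(1-\gamma)\mathbf 1\rho$. This restarted chain has a single recurrent class, which does not depend on $\eta$. Each of its transition probabilities lies between $1-\eta$ and $1+\eta$ times its value at $\eta=0$.

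The Markov chain tree theorem states that, in a finite irreducible chain, the stationary mass of a state is proportional to the sum, over spanning trees directed toward it, of the products of their transition probabilities (Anantharam and Tsoucas 1989). Apply it on the recurrent class. Each stationary mass is then at most $\big((1+\eta)/(1-\eta)\big)^{4M}\le1.2$ times its value at $\eta=0$.

At $\eta=0$ the sides are symmetric, so every controller has value $1/2$. At the chosen $\eta$, every controller of size $M$ therefore has value at most $0.6$ and loses at least $0.3$. A $0.1$-Markovization of size $M$ would give such a controller with loss at most $0.2$, which is impossible. ∎
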